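\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem*{ucp}{Unique continuation theorem}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title[Mean field games on an unknown state space]
{Inverse Problems for Mean Field Games\\ on an Unknown State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Small populations are released in an open subset of the state space of a mean
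field game. For each population a single number is recorded, the total cost
that it pays. We ask whether these numbers reveal the state space itself. The
state space is an arbitrary closed Riemannian manifold, known only in the open
set, which may be arbitrarily small. The costs are local, independent of time,
analytic in the density, and zero at zero density. When the Lagrangian is a
kinetic energy and the leading term of the costs does not vanish throughout the
open set, we prove that the data determine the manifold up to isometry, the
duration of the game, the running cost and the terminal cost. On a known
manifold both costs are determined without the non-vanishing condition, even if
release and observation take place in disjoint sets. For general Lagrangians
and non-degenerate costs we recover the manifold and the duration together with
an arbitrary drift. Examples show that interaction at a distance can hide the
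state space.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs) go back to Lasry--Lions \cite{LL} and
Huang--Malham\'e--Caines \cite{HMC}. They describe Nash equilibria of a
continuum of identical agents, each of whom feels the others only through their
distribution. An account of the forward theory can be found in \cite{CP}.

We begin with the setup, leaving the details to Section~\ref{sec:prelim}. The
agents diffuse on a closed connected Riemannian manifold $(M,g)$ and control
their velocity. Up to the horizon $T$ they pay for their effort, as measured by
a Lagrangian, and they pay a running cost $F$. At time $T$ they pay a terminal
cost $G$. If $H$ is the associated Hamiltonian, the value function $u$ and the
density $m$ of an equilibrium satisfy
\begin{equation}\label{eq:mfg}
\begin{cases}
-\p_tu-\Delta_gu+H(x,\nabla u)=F(x,m)&\text{in }M\times(0,T),\\
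\p_tm-\Delta_gm-\dv\big(mH_p(x,\nabla u)\big)=0&\text{in }M\times(0,T),\\
u(x,T)=G(x,m(x,T)),\quad m(x,0)=m_0(x)&\text{in }M.
\end{cases}
\end{equation}

Liu, Mou and Zhang \cite{LMZ} introduced the total cost map
\[
\cM(m_0)=u(\cdot,0)
\]
on the flat torus. For $H=\frac12|p|^2$ they showed that it determines both $F$
and $G$, provided that the costs are independent of time, analytic in $m$, and
zero at $m=0$. For general $H$ they recovered either cost when the other is
known. Their inputs $m_0$ have small mass, which they justify by viewing the
torus as one piece of a larger world that holds the rest of the population.

That picture suggests a question. \emph{What does the total cost in one piece
of the world reveal about the remainder?} We take the piece to be an open set
$\omega\subset M$, called the window, which the agents are free to leave. The
observer knows nothing about $M\setminus\omega$, not even its topology, and
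does not know how long the game lasts. The observer releases a population $m_0$
in $\omega$ and learns only its aggregate cost
\begin{equation}\label{eq:C}
\cC(m_0)=\int_\omega u(x,0)\,m_0(x)\,dV_g .
\end{equation}
The inverse problem is
\begin{equation}\label{eq:ip}
\cC\big|_{\{m_0\ge0,\ \supp m_0\subset\omega\}}\ \longrightarrow\ (M,g),\ T,\ F,\ G .
\end{equation}

Several identifiability results have followed \cite{LMZ}. Ren, Soedjak and Wang
\cite{RSW} treat several populations. Populations of unit mass are considered
by Liu and Zhang \cite{LZ1} and by Ren, Soedjak, Wang and Zhai \cite{RSWZ}.
Information on the Hamiltonian is recovered in \cite{LZ2} from the total cost
combined with lateral boundary values. Lateral Cauchy data near a stationary
state are used in \cite{LLZ1,LiuLo}; in particular, Liu and Lo \cite{LiuLo}
identify the metric of a quadratic Hamiltonian within a known conformal class.
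A ground metric is reconstructed numerically in \cite{DLOY} from the density
and velocity of the agents. We refer to \cite{LLZ2} for a survey. In all these
works the state space and the horizon are given. To our knowledge,
\eqref{eq:ip} has not been considered before.

In geometric inverse problems, the boundary control method of Belishev and
Kurylev \cite{BK,KKL} recovers a closed manifold from waves, or from the heat
kernel, observed in an open set as functions of time; see
\cite[Theorem~2]{HLOS} and \cite{FGKU}, and \cite{HL} for a recent extension to
singular spaces. The data \eqref{eq:C} are of a different kind. They contain no
time variable, and no density is observed after the release. The unknown
diffusion enters only through an integral against two unknown costs, over an
unknown space and an unknown interval of time.

We show that \eqref{eq:ip} nevertheless has a unique solution. For a kinetic
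Lagrangian it suffices that the leading Taylor coefficient of the costs be
nonzero at one point of $\omega$ (Theorem~\ref{thm:main}). If the state space,
the Hamiltonian and the horizon are known, no such condition is needed, and the
total cost may instead be observed on any other open set
(Theorem~\ref{thm:costs}). Already on the torus this reduces the data of
\cite[Theorem~2.2]{LMZ} to arbitrarily small sets, and it gives simultaneous
recovery of $F$ and $G$ for general smooth Hamiltonians. A general Lagrangian
also produces an unknown drift, which makes the underlying diffusion
non-self-adjoint. For non-degenerate costs we recover the manifold and the drift
(Theorem~\ref{thm:general}), with no geometric control condition of the kind
used for non-self-adjoint operators in \cite{KL}.

The proofs rest on the identity \eqref{eq:energy}. It is a multilinear
counterpart of the conservation of energy for autonomous MFG systems (see
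\cite{CLLP}), and it converts the accumulated cost into a local expression in
the \emph{terminal} density. Analyticity in time then carries this expression
back to the moment of release. There it ceases to have a continuous kernel,
which identifies $T$, and it yields the diffusion inside the window. When there
is a drift, the same expression replaces the inner product that
self-adjointness would have supplied.

Several tools are borrowed. Higher-order linearization is due to \cite{KLU},
and we use it at zero density as in \cite{LMZ}. Applying powers of a local
operator to the input of a nonlocal measurement is an idea from \cite{FGKU}. A
passage from weighted inner products to local data, for the wave equation,
occurs in \cite[Section~4]{HLOS}. The use of unique continuation and of
distance functions comes from the boundary control method, and an a priori
inequality stands in for unavailable inner products in \cite{LO}. The passage
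from an intertwining operator to an isometry is in the spirit of \cite{ABE}.

Section~\ref{sec:prelim} contains the definitions and the first two theorems.
The forward problem is treated in Section~\ref{sec:wp}, and
Section~\ref{sec:non} tests the assumptions on examples.
Section~\ref{sec:proofs} proves the two theorems, and
Section~\ref{sec:general} deals with general Lagrangians.

\section{Preliminaries and Statement of Main Results}\label{sec:prelim}

\subsection{Notations and Basic Setting}

Manifolds are smooth, compact, connected, without boundary, and of dimension
$n\ge1$. We write $d$ for the Riemannian distance, with
$d(y,\emptyset)=\infty$. Integrals over $M$ and pairings with distributions are
taken with respect to $dV_g$. We fix $\alpha\in(0,1)$ and use the usual
H\"older spaces on $M$ and on $Q=M\times[0,T]$. The $L^2$-based Sobolev space
of order $s\in\R$ is denoted by $W^s(M)$.

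Consider an operator
\begin{equation}\label{eq:P}
P=\Delta_g+X+c,
\end{equation}
where $X$ is a smooth real vector field and $c$ is a smooth real function. We
use the following standard facts freely. The operator $P$ generates a strongly
continuous analytic semigroup $e^{tP}$ on each $W^s(M)$, whose kernel is smooth
and strictly positive for $t>0$. For large $\lambda$, the map
$\lambda-P\colon W^{s+2}\to W^s$ is an isomorphism for all $s$. The equation
$\p_\tau^2\phi=P\phi$ is well posed in $W^s\times W^{s-1}$, and its solutions
grow at most exponentially and propagate with speed at most one.

\subsection{Mean Field Game}

Our costs are those of \cite[Definition~2.3]{LMZ}, with $M$ in place of the
torus.

\begin{defi}\label{def:B}
We write $U\in\mathcal B(M)$ if $z\mapsto U(\cdot,z)$ is an entire function
with values in $C^{2+\alpha}(M)$, of the form
\[
U(x,z)=\sum_{l\ge1}U^{(l)}(x)\frac{z^l}{l!}
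\]
with real coefficients $U^{(l)}$. In particular $U(x,0)=0$.
\end{defi}

\begin{defi}
A \emph{game} is a tuple $\Gamma=(M,g,H,T,F,G)$, where $T>0$,
$F,G\in\mathcal B(M)$, and $H\in C^\infty(TM)$ satisfies $H(x,0)=0$. It is
\emph{kinetic} if $H(x,p)=\frac12|p|_g^2$. Its \emph{drift} is the vector field
$b=H_p(\cdot,0)$, and we set
\[
L=\Delta_g-\langle b,\nabla\,\cdot\,\rangle,\qquad
L^*=\Delta_g+\dv(b\,\cdot\,),\qquad S_t=e^{tL^*}.
\]
\end{defi}

\begin{defi}
The \emph{order} $k(\Gamma)$ is the least $k$ such that
$(F^{(k)},G^{(k)})\not\equiv(0,0)$, and $k(\Gamma)=\infty$ if $F=G=0$. If
$k=k(\Gamma)$ is finite, we call $f=F^{(k)}$ and $\gamma=G^{(k)}$ the
\emph{leading coefficients}. The game is \emph{active in} $\omega$ if its order
is finite and $(f(x_0),\gamma(x_0))\ne(0,0)$ for some $x_0\in\omega$.
\end{defi}

For example, $\Gamma$ is active in $\omega$ if $\p_zF(x_0,0)\neq0$ or
$\p_zG(x_0,0)\ne0$ at one point $x_0\in\omega$. It is active in every nonempty
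open set if $F$ and $G$ are independent of $x$ and not both zero.

\subsection{Inverse Problems}

For small $m_0$ we define $\cM_\Gamma(m_0)=u(\cdot,0)$ and
$\cC_\Gamma(m_0)=\int_Mu(\cdot,0)m_0$ by means of the solution given by
Theorem~\ref{thm:wp}. When two games $\Gamma_1,\Gamma_2$ are compared, all
objects attached to $\Gamma_j$ carry the index $j$.

\begin{defi}\label{def:window}
A \emph{common window} of $\Gamma_1$ and $\Gamma_2$ is a nonempty manifold
$\omega$, identified with an open submanifold of $M_1$ and with one of $M_2$,
on which $g_1=g_2$ and $b_1=b_2$. The games have \emph{the same aggregate cost
in} $\omega$ if, for every nonnegative $h\in C_c^\infty(\omega)$,
\begin{equation}\label{eq:data}
\cC_{\Gamma_1}(ah)=\cC_{\Gamma_2}(ah)\quad\text{for all sufficiently small }a>0 .
\end{equation}
\end{defi}

Only nonnegative densities of small mass are used. Condition \eqref{eq:data}
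holds in particular if $\cM_{\Gamma_1}(ah)=\cM_{\Gamma_2}(ah)$ in $\omega$. Our
first result concerns a known state space.

\begin{thm}\label{thm:costs}
Let $\Gamma_j=(M,g,H,T,F_j,G_j)$, $j=1,2$, be games, and let
$\omega,\omega_*\subset M$ be nonempty open sets. Assume one of the following.
\begin{enumerate}
\item[(a)] For every nonnegative $h\in C_c^\infty(\omega)$ and all sufficiently
small $a>0$, one has $\cM_{\Gamma_1}(ah)=\cM_{\Gamma_2}(ah)$ in $\omega_*$.
\item[(b)] The games have the same aggregate cost in $\omega$.
\end{enumerate}
Then $F_1=F_2$ and $G_1=G_2$ in $M\times\R$.
\end{thm}

In the main result the state space and the horizon are unknown as well.

\begin{thm}\label{thm:main}
Let $\Gamma_1,\Gamma_2$ be kinetic games with the same aggregate cost in a
common window $\omega$, and let $\Gamma_1$ be active in $\omega$. Then
$T_1=T_2$, and there is an isometry $\Phi\colon(M_1,g_1)\to(M_2,g_2)$, equal to
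the identity on $\omega$, such that
\begin{equation}\label{eq:concl}
F_1(x,z)=F_2(\Phi(x),z),\qquad G_1(x,z)=G_2(\Phi(x),z)
\qquad\text{in }M_1\times\R .
\end{equation}
\end{thm}

The converse is clear, so Theorem~\ref{thm:main} describes exactly which games
share their data with $\Gamma_1$. No monotonicity is required of the costs, and
no condition is placed on the metrics. The version for general Lagrangians is
stated in Section~\ref{sec:general}.

\section{Well-posedness of the forward problems}\label{sec:wp}

The argument of \cite[Theorem~3.1]{LMZ} carries over to our setting.

\begin{thm}\label{thm:wp}
Let $\Gamma$ be a game. There are neighborhoods $\mathcal N_0$ of $0$ in
$C^{2+\alpha}(M)$ and $\mathcal N$ of $0$ in $C^{2+\alpha,1+\alpha/2}(Q)^2$ such
that, for each $m_0\in\mathcal N_0$, the system \eqref{eq:mfg} has exactly one
solution $(u,m)\in\mathcal N$. The map $m_0\mapsto(u,m)$ is $C^\infty$ and sends
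$0$ to $(0,0)$. If $m_0\ge0$, then $m\ge0$.
\end{thm}

\begin{proof}
Define
\begin{align*}
\mathcal K(m_0,u,m)=\Big(&-\p_tu-\Delta_gu+H(x,\nabla u)-F(x,m),\
\p_tm-\Delta_gm-\dv\big(mH_p(x,\nabla u)\big),\\
&u(\cdot,T)-G(\cdot,m(\cdot,T)),\ m(\cdot,0)-m_0\Big),
\end{align*}
with values in $C^{\alpha,\alpha/2}(Q)^2\times C^{2+\alpha}(M)^2$. The series of
$F$ and $G$ converge in these Banach algebras, and composition with a smooth
function is a smooth operation on H\"older spaces. Hence $\mathcal K$ is smooth.
It vanishes at the origin, where its derivative with respect to $(u,m)$ is
\[
(v,\rho)\mapsto\big(-\p_tv-Lv-F^{(1)}\rho,\ \p_t\rho-L^*\rho,\
v(\cdot,T)-G^{(1)}\rho(\cdot,T),\ \rho(\cdot,0)\big).
\]
This map is an isomorphism by parabolic Schauder theory \cite{LSU}: one solves
forward for $\rho$ and then backward for $v$. The implicit function theorem
gives all the assertions but the last, which follows from the maximum
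principle.
\end{proof}

\section{Non-uniqueness and discussion on the assumptions}\label{sec:non}

In the scenario of \cite{LMZ}, agents in different pieces of the world may
interact at a distance. Our first example shows that such an interaction can
conceal the state space, so that the locality of the costs matters in
Theorem~\ref{thm:main}.

\begin{prop}
Let $\Gamma_2$ be a kinetic game and let $\pi\colon M_1\to M_2$ be a finite
Riemannian covering. Identify an evenly covered open set $\omega\subset M_2$
with one of its lifts, and put $\pi_*m(y)=\sum_{\pi(x)=y}m(x)$. Consider on
$M_1$ the kinetic system with horizon $T_2$ and the nonlocal costs
\[
F_2\big(\pi(x),\pi_*m(\pi(x))\big),\qquad G_2\big(\pi(x),\pi_*m(\pi(x))\big).
\]
For every small $m_0\in C_c^\infty(\omega)$ it has a solution with
$u_1(\cdot,0)=\cM_{\Gamma_2}(m_0)$ in $\omega$.
\end{prop}

\begin{proof}
Let $(u_2,m_2)$ be the solution for $\Gamma_2$. Set $u_1=u_2\circ\pi$, and let
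$m_1$ solve $\p_tm_1-\Delta m_1-\dv(m_1\nabla u_1)=0$ with $m_1(\cdot,0)=m_0$.
Then $\pi_*m_1$ and $m_2$ solve the same linear initial value problem, so they
coincide. Therefore $u_1$ satisfies the required backward equation and terminal
condition.
\end{proof}

The conditions $g_1=g_2$ and $b_1=b_2$ in Definition~\ref{def:window} cannot
simply be omitted, even when $\omega=M$.

\begin{prop}
\begin{enumerate}
\item[(a)] Let $\Gamma$ be kinetic and let $c>0$. The kinetic game with metric
$cg$, horizon $cT$ and costs $c^{-1}F(x,c^{n/2}z)$ and $G(x,c^{n/2}z)$ assigns
the same total cost as $\Gamma$ to the initial measure $m_0\,dV_g$, for every
small $m_0$.
\item[(b)] On a flat torus, let $F$ and $G$ be independent of $x$, and let
$H=\frac12|p|^2+\langle b,p\rangle$ with $b$ constant. Then $\cM_\Gamma$ does
not depend on $b$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $(u,m)$ solve the original kinetic system. The solution of the new system
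is $\big(u(x,t/c),\,c^{-n/2}m(x,t/c)\big)$ in case (a), and
$\big(u(x+tb,t),\,m(x+tb,t)\big)$ in case (b).
\end{proof}

\begin{rmk}
If $F$ may depend on time, the horizon is lost. Indeed, for $G=0$ and
$F=\chi(t)m$ with $\chi=0$ on $[T_0,\infty)$, all horizons $T\ge T_0$ give the
same total cost. If the conditions $F(x,0)=G(x,0)=0$ are dropped, the drift is
lost. To see this, let $(u,m)$ solve a kinetic system and let
$\kappa\in C^\infty(M)$ vanish in $\omega$. Then $(u-\kappa,m)$ solves
\eqref{eq:mfg} with the Hamiltonian $\frac12|p|^2+\langle\nabla\kappa,p\rangle$
and the costs $F+\Delta_g\kappa-\frac12|\nabla\kappa|^2$ and $G-\kappa$.
\end{rmk}

\begin{rmk}
A game with $F=G=0$ has zero total cost on every manifold, so some hypothesis
like activity is needed in Theorem~\ref{thm:main}. We do not know whether
$k(\Gamma_1)<\infty$ would suffice. It does suffice for the horizon, by
Proposition~\ref{prop:T}.
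\end{rmk}

\section{Proofs of Theorems \ref{thm:costs} and \ref{thm:main}}\label{sec:proofs}

Until the last proof of this section the Hamiltonians are arbitrary. This will
allow us to reuse the intermediate results in Section~\ref{sec:general}.

\subsection{Higher-order linearization}

Fix $(M,g,H,T)$ and $k\ge1$. To a pair $f,\gamma\in C^{2+\alpha}(M)$ we attach
two symmetric $(k+1)$-linear forms on $C^\infty(M)$:
\begin{align}
D(h_0,\dots,h_k)&=\int_0^T\!\!\int_Mf\prod_{i=0}^kS_th_i\,dV_g\,dt
+\int_M\gamma\prod_{i=0}^kS_Th_i\,dV_g,\label{eq:D}\\
A(w_0,\dots,w_k)&=\int_M\Big(f\prod_{i=0}^kw_i
+\gamma\sum_{i=0}^k(L^*w_i)\prod_{l\ne i}w_l\Big)dV_g.\label{eq:A}
\end{align}
Since $S_tL^*h=L^*S_th=\p_tS_th$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:energy}
\sum_{i=0}^kD(h_0,\dots,L^*h_i,\dots,h_k)
=A(S_Th_0,\dots,S_Th_k)-\int_Mf\,h_0\cdots h_k .
\end{equation}
The operator $L^*$ does not enlarge supports. Thus, for
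$h_i\in C_c^\infty(\omega)$, the left-hand side involves only the restriction
of $D$ to $C_c^\infty(\omega)$.

\begin{lem}\label{lem:lin}
Let $\Gamma_j=(M,g,H,T,F_j,G_j)$, $j=1,2$, satisfy $F_1^{(l)}=F_2^{(l)}$ and
$G_1^{(l)}=G_2^{(l)}$ for $l<k$. Let $D$ be attached to
$f=F_1^{(k)}-F_2^{(k)}$ and $\gamma=G_1^{(k)}-G_2^{(k)}$. Then, for
$h,h_0\in C^\infty(M)$ and $a\to0$,
\begin{equation}\label{eq:lin1}
\int_M\big(\cM_{\Gamma_1}(ah)-\cM_{\Gamma_2}(ah)\big)h_0
=\frac{a^k}{k!}D(h_0,h,\dots,h)+O(a^{k+1}).
\end{equation}
In particular, if $k\le k(\Gamma)$ and $D$ is attached to $(F^{(k)},G^{(k)})$,
then
\begin{equation}\label{eq:lin2}
\cC_\Gamma(ah)=\frac{a^{k+1}}{k!}D(h,\dots,h)+O(a^{k+2}).
\end{equation}
\end{lem}

\begin{proof}
Put $N(x,p)=H(x,p)-\langle b,p\rangle$. The equations in \eqref{eq:mfg} become
\[
-\p_tu-Lu=F(x,m)-N(x,\nabla u),\qquad
\p_tm-L^*m=\dv\big(mN_p(x,\nabla u)\big).
\]
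Take $m_0=ah$, and let $u^{(l)},m^{(l)}$ be the $l$-th derivatives in $a$ at
$a=0$, which exist by Theorem~\ref{thm:wp}. We have $N(x,0)=0$ and
$N_p(x,0)=0$, and the solution vanishes at $a=0$. Hence the $l$-th derivatives
of $N(x,\nabla u)$ and of $mN_p(x,\nabla u)$ at $a=0$ involve only
$u^{(i)},m^{(i)}$ with $i<l$. In particular $m^{(1)}=S_th$. The $l$-th
derivative of $F(x,m)$ equals $F^{(l)}(m^{(1)})^l$ plus a universal polynomial
in $F^{(1)},\dots,F^{(l-1)}$ and $m^{(1)},\dots,m^{(l)}$. The same holds for
$G$.

By induction on $l$, using first the forward equation and then the backward
one, we get $m_1^{(l)}=m_2^{(l)}$ for $l\le k$ and $u_1^{(l)}=u_2^{(l)}$ for
$l<k$. The difference $v=u_1^{(k)}-u_2^{(k)}$ therefore solves
\[
-\p_tv-Lv=f\,(S_th)^k,\qquad v(\cdot,T)=\gamma\,(S_Th)^k .
\]
It follows that $\frac{d}{dt}\int_Mv\,S_th_0=-\int_Mf(S_th)^kS_th_0$.
Integration over $(0,T)$ gives $\int_Mv(\cdot,0)h_0=D(h_0,h,\dots,h)$, which
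proves \eqref{eq:lin1}. To obtain \eqref{eq:lin2}, compare $\Gamma$ with the
game having zero costs, whose solution is $(0,S_tm_0)$.
\end{proof}

We shall use polarization in the following form: a symmetric multilinear form
on $C_c^\infty(\omega)$ that vanishes at $(h,\dots,h)$ for all $h\ge0$ is zero.
Indeed, taking $h=\sum_i\varepsilon_ih_i$ with $\varepsilon_i\ge0$ and
$h_i\ge0$ shows that it vanishes on nonnegative arguments, and these span
$C_c^\infty(\omega)$.

\subsection{Unique determination of the costs on a known state space}

We need the following theorem of Tataru \cite{Tat}. For this global form see
also \cite{KKL,HLOS} and, with first-order terms, \cite{KOP}.

\begin{ucp}
Let $P$ be as in \eqref{eq:P}, let $U\subset M$ be open and nonempty, and let
$r>0$. If $\phi\in C^\infty(M\times\R)$ solves $\p_\tau^2\phi=P\phi$ and
vanishes in $U\times(-r,r)$, then $\phi(x,\tau)=0$ whenever
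$d(x,U)<r-|\tau|$.
\end{ucp}

It will be used only through the next lemma.

\begin{lem}\label{lem:supp}
Let $\omega$ be a nonempty open submanifold of both $M_1$ and $M_2$. Let $P_j$
be an operator of the form \eqref{eq:P} on $M_j$, and let $w_j$ be a
distribution on $M_j$. If $e^{tP_1}w_1=e^{tP_2}w_2$ in $\omega$ for all $t>0$,
then
\[
d_1(y,\supp w_1)=d_2(y,\supp w_2)\qquad\text{for all }y\in\omega .
\]
In particular, if $e^{tP}w=0$ in a nonempty open set for all $t>0$, then $w=0$.
\end{lem}

\begin{proof}
Choose $s$ with $w_j\in W^s(M_j)$. Let $\phi_j\in C(\R;W^s)$ solve
$\p_\tau^2\phi_j=P_j\phi_j$ with Cauchy data $(w_j,0)$. It is even in $\tau$,
and for large $\lambda$
\[
\int_0^\infty e^{-\lambda\tau}\phi_j(\tau)\,d\tau
=\lambda(\lambda^2-P_j)^{-1}w_j
=\lambda\int_0^\infty e^{-\lambda^2t}e^{tP_j}w_j\,dt .
\]
The Laplace transform is injective, so $\phi_1=\phi_2$ in $\omega\times\R$.

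Let $y\in\omega$ and $0<r<d_1(y,\supp w_1)$. By finite speed of propagation
there is a neighborhood $U\subset\omega$ of $y$ such that $\phi_1$, and hence
$\phi_2$, vanishes in $U\times(-r,r)$. Convolve $\phi_2$ in $\tau$ with a
mollifier $\eta_\delta$ supported in $(-\delta,\delta)$. The resulting solution
is smooth by elliptic regularity, because
\[
\p_\tau^iP_2^l(\eta_\delta*\phi_2)=\eta_\delta^{(i+2l)}*\phi_2\in C(\R;W^s)
\qquad\text{for all }i,l\ge0 .
\]
It vanishes in $U\times(-r+\delta,r-\delta)$. By unique continuation it
vanishes at $\tau=0$ in the ball of radius $r-\delta$ about $y$. Letting
$\delta\to0$ gives $d_2(y,\supp w_2)\ge r$. This proves one inequality, and the
other follows by symmetry. The last assertion is the case $w_2=0$.
\end{proof}

\begin{lem}\label{lem:dense}
Let $t>0$ and let $\omega,\omega_0,\dots,\omega_k\subset M$ be nonempty open
sets.
\begin{enumerate}
\item[(a)] The space $S_tC_c^\infty(\omega)$ is dense in $W^s(M)$ for every $s$.
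\item[(b)] Let $A$ be attached to $(f,\gamma)$. If $A(S_th_0,\dots,S_th_k)=0$
for all $h_i\in C_c^\infty(\omega_i)$, then $f=\gamma=0$ in $M$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $z\in W^{-s}$ annihilate this space, and let $h\in C_c^\infty(\omega)$.
The function $t'\mapsto\langle z,S_{t'}h\rangle$ is analytic on $(0,\infty)$.
Its $l$-th derivative at $t$ is $\langle z,S_t(L^*)^lh\rangle=0$, so it
vanishes identically. Thus $e^{t'L}z=0$ in $\omega$ for all $t'>0$, and $z=0$
by Lemma~\ref{lem:supp}.

(b) The form $A$ is continuous in the $C^2$ norm, so by (a) it vanishes on all
smooth functions. Taking $w_2=\dots=w_k=1$, we find
\[
\big(f+(k-1)\gamma\dv b\big)w+\gamma L^*w+L(\gamma w)=0
\qquad\text{for all }w\in C^\infty(M).
\]
The second-order part of this operator is $2\gamma\Delta_g$. Hence $\gamma=0$,
and then $f=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:costs}]
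In case (b) put $\omega_*=\omega$. Suppose that the costs differ. Let $k$ be the
least index for which
$(f,\gamma)=(F_1^{(k)}-F_2^{(k)},\,G_1^{(k)}-G_2^{(k)})$ is not zero. By
\eqref{eq:lin1} and polarization, in both cases $D(h_0,\dots,h_k)=0$ whenever
$h_0\in C_c^\infty(\omega_*)$ and $h_1,\dots,h_k\in C_c^\infty(\omega)$.

Choose disjoint nonempty open sets $\omega_0\subset\omega_*$ and
$\omega_1\subset\omega$. For $h_0\in C_c^\infty(\omega_0)$ and
$h_1,\dots,h_k\in C_c^\infty(\omega_1)$, both the left-hand side and the last
term of \eqref{eq:energy} vanish. Hence $A(S_Th_0,\dots,S_Th_k)=0$, and
Lemma~\ref{lem:dense}(b) gives $f=\gamma=0$. This contradiction proves the
theorem.
\end{proof}

\subsection{Recovery of the horizon and of the diffusion in the window}

\begin{prop}\label{prop:T}
Let $\Gamma_1,\Gamma_2$ have the same aggregate cost in a common window
$\omega$, and let $k(\Gamma_1)<\infty$. Then $k(\Gamma_1)=k(\Gamma_2)=:k$ and
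$T_1=T_2$. Moreover, the forms $A_j$ attached to the leading coefficients
satisfy
\begin{equation}\label{eq:alltimes}
A_1(S^1_{t_0}h_0,\dots,S^1_{t_k}h_k)=A_2(S^2_{t_0}h_0,\dots,S^2_{t_k}h_k)
\end{equation}
for all $t_0,\dots,t_k\ge0$ and $h_0,\dots,h_k\in C_c^\infty(\omega)$.
\end{prop}

\begin{proof}
Let $k$ be the smaller of the two orders, and let $D_j,A_j$ be attached to
$(f_j,\gamma_j)=(F_j^{(k)},G_j^{(k)})$. By \eqref{eq:lin2} and polarization,
$D_1=D_2$ on $C_c^\infty(\omega)$. Since $L_1^*=L_2^*$ in $\omega$, the identity
\eqref{eq:energy} yields
\begin{equation}\label{eq:diag}
A_1(S^1_{T_1}h_0,\dots,S^1_{T_1}h_k)-A_2(S^2_{T_2}h_0,\dots,S^2_{T_2}h_k)
=\int_\omega(f_1-f_2)\,h_0\cdots h_k
\end{equation}
for $h_i\in C_c^\infty(\omega)$. The operators $S^j_{T_j}$ have smooth kernels.
Hence the left-hand side is the integral of $h_0(y_0)\cdots h_k(y_k)$ against a
continuous function on $\omega^{k+1}$. By \eqref{eq:diag} this function
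vanishes on the dense set $\{y_0\ne y_1\}$, and therefore everywhere. So both
sides of \eqref{eq:diag} are zero.

Fix $h_0,\dots,h_k$, let $T_*=\min(T_1,T_2)$, and set
\[
\Theta(r)=A_1(S^1_{T_1+r_0}h_0,\dots,S^1_{T_1+r_k}h_k)
-A_2(S^2_{T_2+r_0}h_0,\dots,S^2_{T_2+r_k}h_k).
\]
This function is continuous on $[-T_*,\infty)^{k+1}$ and real analytic in the
interior. Each of its derivatives at $r=0$ is the left-hand side of
\eqref{eq:diag} with $h_i$ replaced by
$(L_1^*)^{l_i}h_i=(L_2^*)^{l_i}h_i\in C_c^\infty(\omega)$. Hence
$\Theta\equiv0$.

If the two orders were different, one of the pairs $(f_j,\gamma_j)$ would be
zero. By $\Theta(0)=0$ and Lemma~\ref{lem:dense}(b) the other would be zero
too, contrary to the choice of $k$. So the orders agree and both pairs are
nonzero.

Suppose that $T_1\ne T_2$, say $\tau=T_2-T_1>0$. Taking $r_i=-T_1$ for all $i$
gives
\[
A_1(h_0,\dots,h_k)=A_2(S^2_\tau h_0,\dots,S^2_\tau h_k).
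\]
The left-hand side vanishes when $h_0$ and $h_1$ are supported in two fixed
disjoint open subsets of $\omega$. Lemma~\ref{lem:dense}(b) then gives
$f_2=\gamma_2=0$, a contradiction. Hence $T_1=T_2$, and $\Theta\equiv0$ is
\eqref{eq:alltimes}.
\end{proof}

In the situation of Proposition~\ref{prop:T} we now freeze all but two
arguments. Fix a nonzero $h_*\ge0$ in $C_c^\infty(\omega)$ and put
$\sigma_j=S^j_1h_*$, a smooth and strictly positive function on $M_j$.
Integration by parts gives
\begin{equation}\label{eq:E}
E_j(w,w'):=A_j(w,w',\sigma_j,\dots,\sigma_j)
=\int_{M_j}\big(q_jww'-2\beta_j\langle\nabla w,\nabla w'\rangle\big),
\end{equation}
where $\beta_j\in C^{2+\alpha}(M_j)$ and $q_j\in C^\alpha(M_j)$ are given by
\[
\beta_j=\gamma_j\sigma_j^{k-1},\qquad
q_j=f_j\sigma_j^{k-1}+(k-1)\gamma_j\sigma_j^{k-2}L_j^*\sigma_j
+L_j\beta_j+\beta_j\dv b_j .
\]
For $k=1$ we simply have $E_j=A_j$. By \eqref{eq:alltimes},
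\begin{equation}\label{eq:EE}
E_1(S^1_th,S^1_sh')=E_2(S^2_th,S^2_sh')
\qquad\text{for }t,s\ge0,\quad h,h'\in C_c^\infty(\omega).
\end{equation}

\begin{prop}\label{prop:heat}
Assume in addition that $\Gamma_1$ is active in $\omega$. Then there is a
nonempty connected open set $\omega'\subset\omega$ such that
\begin{equation}\label{eq:heat}
S^1_th=S^2_th\quad\text{in }\omega'
\qquad\text{for all }t\ge0\text{ and }h\in C_c^\infty(\omega).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:EE} with $t=s=0$, the two differential operators
$2\dv(\beta_j\nabla\,\cdot\,)+q_j$ coincide in $\omega$. Let
$e(\cdot,t)=(S^1_th)|_\omega-(S^2_th)|_\omega$. By \eqref{eq:EE} with $s=0$, and
since $L_1^*=L_2^*$ in $\omega$, this smooth function satisfies
\begin{equation}\label{eq:e}
2\dv(\beta_1\nabla e)+q_1e=0,\qquad \p_te=L_1^*e,\qquad e(\cdot,0)=0
\end{equation}
in $\omega\times[0,\infty)$.

Suppose first that $\gamma_1\equiv0$ in $\omega$. The first equation then reads
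$f_1\sigma_1^{k-1}e=0$. By activity there is a ball $\omega'\subset\omega$ on
which $f_1$ has no zeros, and \eqref{eq:heat} holds there.

Otherwise $\beta_1$ has no zeros in some ball $U\subset\omega$. Eliminating
$\Delta_{g_1}e$ between the two equations in \eqref{eq:e}, we obtain in $U$ the
transport equation
\[
\p_te=\langle Z,\nabla e\rangle+ce,\qquad
Z=b_1-\frac{\nabla\beta_1}{\beta_1},\qquad c=\dv b_1-\frac{q_1}{2\beta_1}.
\]
Here $Z$ is $C^1$ and $c$ is continuous. Let $\varphi_s$ be the local flow of
$Z$. Choose a ball $\omega'$ and $t_0>0$ with $\varphi_s(\omega')\subset U$ for
$0\le s\le t_0$; this choice does not depend on $h$. For $x\in\omega'$ and
$t\le t_0$, the function $\eta(s)=e(\varphi_s(x),t-s)$ solves
$\eta'=-c(\varphi_s(x))\eta$ on $[0,t]$, and $\eta(t)=0$. Hence
$e(x,t)=\eta(0)=0$. Since $e(x,\cdot)$ is analytic on $(0,\infty)$, it vanishes
for all times.
\end{proof}

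\subsection{Simultaneous recovery of the state space and the costs}

In this subsection $\Gamma_1,\Gamma_2$ are any two games with a common window
$\omega$ for which \eqref{eq:heat} holds. This assumption is symmetric in the
two games. For kinetic games, the known results on the local heat kernel
recalled in the introduction would now give an isometry. We argue directly, in
a way that also covers drifts. Let
\[
\cV=\operatorname{span}\big\{(S^1_th,S^2_th):t\ge0,\ h\in C_c^\infty(\omega')\big\}
\subset C^\infty(M_1)\times C^\infty(M_2).
\]
By the semigroup law, \eqref{eq:heat} and Lemma~\ref{lem:dense}(a),
respectively, this space has the following properties.
\begin{enumerate}
\item[(V1)] If $(w_1,w_2)\in\cV$, then $(S^1_tw_1,S^2_tw_2)\in\cV$ for all
$t\ge0$.
\item[(V2)] If $(w_1,w_2)\in\cV$, then $w_1=w_2$ in $\omega'$.
\item[(V3)] The $j$-th components of the elements of $\cV$ are dense in every
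$W^s(M_j)$.
\end{enumerate}
The next lemma shows that a one-sided bound on $\cV$ forces it to come from a
map between points.

\begin{lem}\label{lem:R}
Let $\ell\in\{0,1\}$ and assume that
\begin{equation}\label{eq:bound}
\|w_2\|_{L^2(M_2)}\le C\|w_1\|_{W^\ell(M_1)}\qquad\text{for all }(w_1,w_2)\in\cV .
\end{equation}
Then there is a linear map $R\colon C^\infty(M_2)\to C^\infty(M_1)$ with the
following properties.
\begin{enumerate}
\item[(a)] The range of $R$ is dense in $L^2(M_1)$, $RL_2=L_1R$, and $Rz=z$ in
$\omega'$. Moreover $\int_{M_2}w_2z=\int_{M_1}w_1Rz$ for all
$(w_1,w_2)\in\cV$.
\item[(b)] There are an injective map $\Phi\colon M_1\to M_2$ and vectors
$Y_x\in T_{\Phi(x)}M_2$ such that
\[
Rz(x)=z(\Phi(x))+Y_xz\qquad\text{for all }x\in M_1,\ z\in C^\infty(M_2).
\]
If $\ell=0$, then $Y_x=0$ for all $x$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1. Construction of $R$.} By \eqref{eq:bound} and (V3), the rule
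$Kw_1=w_2$ defines a bounded operator $K\colon W^\ell(M_1)\to L^2(M_2)$. By (V1)
and (V2),
\begin{equation}\label{eq:K}
KS^1_tw=S^2_tKw,\qquad Kw=w\ \text{ in }\omega'.
\end{equation}
Taking Laplace transforms gives
$K(\lambda-L_1^*)^{-1}=(\lambda-L_2^*)^{-1}K$ for large $\lambda$. Consequently
\[
Kw=(\lambda-L_2^*)^{-i}K(\lambda-L_1^*)^iw
\qquad\text{for }w\in C^\infty(M_1),\ i\in\mathbb Z ,
\]
so that $\|Kw\|_{W^{2i}}\le C_i\|w\|_{W^{2i+\ell}}$. By interpolation, $K$
extends to all distributions and is bounded from $W^{s+\ell}(M_1)$ to
$W^s(M_2)$ for every $s\in\R$. The relations \eqref{eq:K} persist by density.

Let $R$ be the transpose of $K$. It maps smooth functions to smooth functions
and satisfies $Re^{tL_2}=e^{tL_1}R$, hence $RL_2=L_1R$. Since $Kh=h$ for
$h\in C_c^\infty(\omega')$, we have $Rz=z$ in $\omega'$.

\emph{Step 2. Supports.} By Step 1, $S^2_tKw=S^1_tw$ and
$e^{tL_1}Rz=e^{tL_2}z$ in $\omega'$ for all $t>0$. For $y\in\omega'$,
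Lemma~\ref{lem:supp} therefore gives
\begin{equation}\label{eq:supp}
d_2(y,\supp Kw)=d_1(y,\supp w),\qquad d_1(y,\supp Rz)=d_2(y,\supp z).
\end{equation}
The first equality shows that $K$ is injective on distributions, so $R$ has
dense range in $L^2(M_1)$. This completes the proof of (a). Since $L_j1=0$, we
also have $e^{tL_1}(R1-1)=0$ in $\omega'$, and thus $R1=1$.

Fix $x\in M_1$. The distribution $K\delta_x$ is nonzero, and
$\langle K\delta_x,z\rangle=Rz(x)$. Let $x'\in\supp K\delta_x$ and
$y\in\omega'$. The first equality in \eqref{eq:supp} gives
$d_2(y,x')\ge d_1(y,x)$. If the inequality were strict, the second equality
would give $Rz(x)=0$ for every $z$ supported close enough to $x'$, which
contradicts $x'\in\supp K\delta_x$. Hence
\begin{equation}\label{eq:dist}
d_2(y,x')=d_1(y,x)\qquad\text{for all }y\in\omega',\ x'\in\supp K\delta_x .
\end{equation}

\emph{Step 3. Distances to $\omega'$ separate points.} Suppose that two points
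$x',x''$ of $M_j$ have the same distance to each point of $\omega'$. Choose
$y\in\omega'\setminus\{x'\}$ and a minimizing unit speed geodesic
$\zeta\colon[0,r]\to M_j$ from $y$ to $x'$. For small $\varepsilon>0$ we have
$\zeta(\varepsilon)\in\omega'$, so $d_j(\zeta(\varepsilon),x'')=r-\varepsilon$.
Follow $\zeta|_{[0,\varepsilon]}$ by a minimizing geodesic from
$\zeta(\varepsilon)$ to $x''$. This path has length $r=d_j(y,x'')$, so it is an
unbroken geodesic. It therefore equals $\zeta$, and $x''=x'$.

Applied in $M_2$, this shows by \eqref{eq:dist} that $\supp K\delta_x$ is a
single point, which we call $\Phi(x)$. Applied in $M_1$, it shows that $\Phi$ is
injective.

\emph{Step 4. The order of $K\delta_x$.} A distribution supported at a point and
of order exactly $\nu$ belongs to $W^s$ if and only if $s<-n/2-\nu$. Since
$\delta_x\in W^s$ for all $s<-n/2$, we have $K\delta_x\in W^s$ for all
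$s<-n/2-\ell$. Hence $K\delta_x$ has order at most $\ell$. Together with $R1=1$
this proves (b).
\end{proof}

\begin{prop}\label{prop:iso}
If \eqref{eq:bound} holds with $\ell=0$, then $\Phi\colon M_1\to M_2$ is an
isometry, $\Phi_*b_1=b_2$, and $\Phi$ is the identity on $\omega$.
\end{prop}

\begin{proof}
The function $z\circ\Phi=Rz$ is smooth for every smooth $z$, so $\Phi$ is
smooth. We have $L_1(z\circ\Phi)=(L_2z)\circ\Phi$ and
$L_j(z^2)-2zL_jz=2|\nabla z|_{g_j}^2$. Therefore
\[
|\nabla(z\circ\Phi)|^2_{g_1}=|\nabla z|^2_{g_2}\circ\Phi .
\]
The two manifolds share an open set and so have the same dimension. It follows
that $\Phi$ is a local isometry. It is injective and its image is open and
compact, so it is an isometry onto $M_2$. It intertwines the Laplacians as well
as the operators $L_j$, whence $\Phi_*b_1=b_2$.

Since $Rz=z$ in $\omega'$, the map $\Phi$ is the identity on $\omega'$. Let
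$h\in C_c^\infty(\omega)$. In $\omega'$ we have, by \eqref{eq:heat},
\[
S^1_t(h\circ\Phi)=(S^2_th)\circ\Phi=S^2_th=S^1_th .
\]
Lemma~\ref{lem:supp} gives $h\circ\Phi=h$. As $h$ is arbitrary, $\Phi$ is the
identity on $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Propositions~\ref{prop:T} and \ref{prop:heat}, $T_1=T_2$ and \eqref{eq:heat}
holds. The games are kinetic, so $S^j_t=e^{t\Delta_{g_j}}$ is self-adjoint. For
$h,h'\in C_c^\infty(\omega')$, the number
\[
\int_{M_j}S^j_th\;S^j_sh'=\int_{\omega'}(S^j_{t+s}h)\,h'
\]
is therefore independent of $j$. Thus $\|w_1\|_{L^2}=\|w_2\|_{L^2}$ on $\cV$,
and Proposition~\ref{prop:iso} provides the isometry $\Phi$. The pull-back of
$\Gamma_2$ by $\Phi$ is a kinetic game on $(M_1,g_1)$ with horizon $T_1$. Since
$\Phi$ fixes $\omega$ pointwise, this game has the same aggregate cost in
$\omega$ as $\Gamma_1$. Now \eqref{eq:concl} follows from
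Theorem~\ref{thm:costs}(b).
\end{proof}

\section{Inverse Problems for MFGs with General Lagrangians}\label{sec:general}

We now allow arbitrary unknown Hamiltonians. A typical example is the
Lagrangian $\frac12|v+b(x)|^2$ of agents who steer in a current $-b$, for which
$H=\langle b,p\rangle+\frac12|p|^2$.

\begin{thm}\label{thm:general}
Let $\Gamma_1,\Gamma_2$ be games with the same aggregate cost in a common window
$\omega$. Let $k(\Gamma_1)<\infty$, and let $f_1,\gamma_1$ be the leading
coefficients of $\Gamma_1$. Assume one of the following:
\begin{enumerate}
\item[(i)] $b_1$ and $b_2$ are gradient fields, and $\Gamma_1$ is active in
$\omega$;
\item[(ii)] $\gamma_1\equiv0$, and $f_1$ has no zeros in $M_1$;
\item[(iii)] $\gamma_1$ has no zeros in $M_1$.
\end{enumerate}
Then the two games have the same horizon and the same order, and there is an
isometry $\Phi\colon(M_1,g_1)\to(M_2,g_2)$, equal to the identity on $\omega$,
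such that
\[
\Phi_*b_1=b_2,\qquad f_1=f_2\circ\Phi,\qquad\gamma_1=\gamma_2\circ\Phi .
\]
If moreover $H_1=H_2\circ d\Phi$, then \eqref{eq:concl} holds. This is
automatically the case when $H_j=\langle b_j,p\rangle+\theta(|p|_{g_j}^2)$ with
the same smooth function $\theta$.
\end{thm}

Cases (ii) and (iii) impose nothing further on $\Gamma_2$, on the metrics or on
the drifts. Case (ii) includes all games with $G_1=0$ and $\p_zF_1(x,0)>0$.
Case (iii) includes all games with $\p_zG_1(x,0)>0$, whatever the running cost.
We do not claim to recover the part of $H$ that is nonlinear in $p$.

\subsection{Two estimates}

The first lemma obtains from the costs a bound on $\cV$ that loses one
derivative. The second reverses this bound and removes the loss.

\begin{lem}\label{lem:coercive}
In cases \textup{(ii)} and \textup{(iii)} of Theorem~\ref{thm:general},
\eqref{eq:heat} holds and
\begin{equation}\label{eq:loss}
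\|w_1\|_{L^2(M_1)}\le C\|w_2\|_{W^1(M_2)}\qquad\text{for all }(w_1,w_2)\in\cV .
\end{equation}
\end{lem}

\begin{proof}
The game $\Gamma_1$ is active in $\omega$, so \eqref{eq:heat} holds by
Proposition~\ref{prop:heat}. By \eqref{eq:EE} and \eqref{eq:E},
\begin{equation}\label{eq:Ebound}
|E_1(w_1,w_1)|=|E_2(w_2,w_2)|\le C\|w_2\|_{W^1}^2\qquad\text{on }\cV .
\end{equation}
In case (ii) we have $\beta_1=0$, and $q_1=f_1\sigma_1^{k-1}$ has no zeros.
Since $M_1$ is compact and connected,
$|E_1(w_1,w_1)|\ge c\|w_1\|_{L^2}^2$ with $c>0$, and \eqref{eq:loss} follows.

In case (iii), $\beta_1$ has a fixed sign and is bounded away from zero. Hence
\eqref{eq:E} and \eqref{eq:Ebound} give
\begin{equation}\label{eq:garding}
\|w_1\|_{W^1}\le C\big(\|w_2\|_{W^1}+\|w_1\|_{L^2}\big)\qquad\text{on }\cV .
\end{equation}
If \eqref{eq:loss} fails, there are $(w_1^\nu,w_2^\nu)\in\cV$ with
$\|w_1^\nu\|_{L^2}=1$ and $\|w_2^\nu\|_{W^1}\to0$. By \eqref{eq:garding} and
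Rellich's theorem, a subsequence of $w_1^\nu$ converges in $L^2$ to some $w$ of
norm one. By (V1) and (V2), $S^1_tw_1^\nu=S^2_tw_2^\nu$ in $\omega'$. In the
limit, $S^1_tw=0$ in $\omega'$ for all $t>0$. Lemma~\ref{lem:supp} gives $w=0$,
a contradiction.
\end{proof}

\begin{lem}\label{lem:reverse}
If \eqref{eq:heat} and \eqref{eq:loss} hold, then \eqref{eq:bound} holds with
$\ell=0$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:R} with $\ell=1$ and with the two games interchanged. We
obtain a map $\widetilde R\colon C^\infty(M_1)\to C^\infty(M_2)$, with dense
range in $L^2(M_2)$, such that
\begin{equation}\label{eq:dual}
\int_{M_1}w_1z=\int_{M_2}w_2\,\widetilde Rz\qquad\text{for }(w_1,w_2)\in\cV .
\end{equation}
It has the form $\widetilde Rz(x)=z(\Psi(x))+Y_xz$, where $\Psi(x)\in M_1$ and
$Y_x\in T_{\Psi(x)}M_1$. By the Leibniz rule,
\[
\widetilde R(z^2)(x)=\big(\widetilde Rz(x)\big)^2-(Y_xz)^2
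\le\big(\widetilde Rz(x)\big)^2 .
\]
Take a nonzero $h\ge0$ in $C_c^\infty(\omega')$. The pair
$(\rho_1,\rho_2)=(S^1_1h,S^2_1h)$ lies in $\cV$ and consists of strictly
positive smooth functions. By \eqref{eq:dual},
\[
\int_{M_1}\rho_1z^2=\int_{M_2}\rho_2\,\widetilde R(z^2)
\le\int_{M_2}\rho_2\,(\widetilde Rz)^2 ,
\]
so that $\|z\|_{L^2}\le C\|\widetilde Rz\|_{L^2}$. Using \eqref{eq:dual} once
more, we find for every $(w_1,w_2)\in\cV$
\[
\Big|\int_{M_2}w_2\,\widetilde Rz\Big|\le\|w_1\|_{L^2}\|z\|_{L^2}
\le C\|w_1\|_{L^2}\|\widetilde Rz\|_{L^2}.
\]
The range of $\widetilde R$ is dense, so $\|w_2\|_{L^2}\le C\|w_1\|_{L^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

In each of the three cases $\Gamma_1$ is active in $\omega$. By
Propositions~\ref{prop:T} and \ref{prop:heat}, the horizons and the orders
agree, and \eqref{eq:alltimes} and \eqref{eq:heat} hold.

We claim that \eqref{eq:bound} holds with $\ell=0$. In cases (ii) and (iii) this
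follows from Lemmas~\ref{lem:coercive} and \ref{lem:reverse}. In case (i), write
$b_j=\nabla\psi_j$. Since $\omega'$ is connected and $b_1=b_2$ there, we may
assume that $\psi_1=\psi_2$ in $\omega'$. The operator
$L_j^*w=\dv\big(e^{-\psi_j}\nabla(e^{\psi_j}w)\big)$ is self-adjoint in
$L^2(e^{\psi_j}dV_{g_j})$. Hence, for $h,h'\in C_c^\infty(\omega')$, the number
\[
\int_{M_j}e^{\psi_j}\,S^j_th\;S^j_sh'=\int_{\omega'}e^{\psi_j}(S^j_{t+s}h)\,h'
\]
is independent of $j$. The weighted norms of $w_1$ and $w_2$ thus agree on
$\cV$, which proves the claim.

Proposition~\ref{prop:iso} now gives an isometry $\Phi$ that fixes $\omega$
pointwise and satisfies $\Phi_*b_1=b_2$. In particular
$(S^2_th)\circ\Phi=S^1_th$ for $h\in C_c^\infty(\omega)$. Let $A$ be the form
\eqref{eq:A} on $M_1$ attached to
$(f_1-f_2\circ\Phi,\ \gamma_1-\gamma_2\circ\Phi)$. By \eqref{eq:alltimes},
$A(S^1_th_0,\dots,S^1_th_k)=0$ for all $t>0$ and $h_i\in C_c^\infty(\omega)$.
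Lemma~\ref{lem:dense}(b) yields $f_1=f_2\circ\Phi$ and
$\gamma_1=\gamma_2\circ\Phi$.

Finally, suppose that $H_1=H_2\circ d\Phi$. Then $\Gamma_1$ and the pull-back of
$\Gamma_2$ have the same manifold, metric, Hamiltonian and horizon, and the same
aggregate cost in $\omega$. Theorem~\ref{thm:costs}(b) gives \eqref{eq:concl}.
\qed

\end{document}
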